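# ON THE BEST POSSIBLE COVER–HART INEQUALITY FOR $k$ LABELS

Claude

*Autonomous unpublished manuscript*

Let $Y$ take values in a finite set, and measure errors by a negative definite loss, such as the zero-one, Hamming or cosine loss. Suppose that a possibly randomized estimate of $Y$ may use $X$ and all the $X_i$'s of an independent identically distributed sample, but only $k$ of the labels $Y_i$. We find, for every $k$, the smallest factor by which its asymptotic risk can be guaranteed to be within the Bayes risk, for all such losses and all distributions. For $k\ge4$ it is

$$1+\frac{1}{2(\sqrt k-1)}.$$

The lower bound comes from random codes at the capacity of a Gaussian channel. The corresponding factor for the $k$-nearest neighbor vote is exactly $1+1/(\sqrt k-1)$. Thus voting, which is optimal for two classes, doubles the worst relative excess risk.

*AMS subject classifications.* Primary 62G05; secondary 62C20, 62H30.

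*Key words and phrases.* Nearest neighbor rule, negative definite loss, minimax lower bound, posterior sampling, random coding.

## 0. Introduction

Let $\mathcal Y$ be a finite set with at least two elements, and let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent and identically distributed in $R^d\times\mathcal Y$. Given a loss function $\ell$, the risk of an estimate $\hat Y$ and the Bayes risk are

$$L_n=E\ell(\hat Y,Y),\qquad R^*=\inf_{g:R^d\to\mathcal Y}E\ell(g(X),Y).$$

For two classes and the zero-one loss, Devroye (1981) sharpened the inequality of Cover and Hart (1967). He proved that the supremum of $\lim L_n/R^*$ for the $k$-nearest neighbor estimate is $1+T_k$, where

$$T_k\sim\alpha/\sqrt k,\qquad \alpha=0.3399\ldots. \tag{1}$$

We ask how much of (1) survives for other losses, and whether anything is gained by replacing the vote with another use of $k$ labels.

All losses in this paper are *negative definite*, by which we mean that

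$$\ell(y,z)=\|\phi(y)-\phi(z)\|^2 \tag{2}$$

for some one-to-one map $\phi$ of $\mathcal Y$ into a Euclidean space (Schoenberg, 1938). Examples are the zero-one loss, the Hamming distance on any set of binary patterns, Kendall's distance between rankings, the Euclidean distance and its square, and the cosine loss $1-\langle y,z\rangle$ on a set of unit vectors. Gneiting (2012) showed that the Cover–Hart factor 2 for a single label is valid throughout this class.

A *$k$-label estimate* may use $X,X_1,\dots,X_n$ and independent randomization freely, and may read at most $k$ of the $Y_i$'s. The choice of each label to be read may depend on those already read. The *$k$-nearest neighbor vote* is the $k$-label estimate that minimizes $\sum\ell(y,Y_i)$ over $y\in\mathcal Y$, the sum being over the $k$ nearest neighbors of $X$. Distance ties are resolved by index, and voting ties by any fixed function of the $k$ labels. Define

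$$c_k(\ell)=\inf_{k\text{-label estimates}}\ \sup\ \limsup_{n\to\infty}\frac{L_n}{R^*},$$

where the supremum is over the distributions of $(X,Y)$ with $R^*>0$. Let $v_k(\ell)$ be the same supremum for the vote. Our main results are that, for every $k\ge2$,

$$\sup_\ell c_k(\ell)=1+\gamma_k,\qquad \sup_\ell v_k(\ell)=1+2\gamma_k, \tag{3}$$

where the suprema range over all finite $\mathcal Y$ and all losses (2), and

$$\gamma_k=\frac2k\quad(k\le4),\qquad \gamma_k=\frac1{2(\sqrt k-1)}\quad(k\ge4). \tag{4}$$

In Section 3 the loss is held fixed while $k\to\infty$. All limit points of $\sqrt k\,\{c_k(\ell)-1\}$ lie in $[\alpha,1/2]$, and neither endpoint can be improved. In particular, no $k$-label estimate improves on (1) for any loss, and for some losses none attains it. This already happens for the Hamming distance on a suitable set of patterns, where the constant exceeds $0.44$. The worst constant of the vote over Hamming losses is $\sqrt{2/\pi}=0.797\ldots$. We do not determine the corresponding constant for the best estimate, beyond placing it between $0.44$ and $1/2$.

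Several earlier results concern $k>1$. Cover (1968) obtained the factor $1+1/k$ for squared error when the average of the labels is an allowed estimate. Györfi and Györfi (1978) gave a bound for the zero-one loss that depends on the number of classes. Meir, Sandomirskiy and Tennenholtz (2021) found the order $1+\Theta(k^{-1/2})$ for random committees on the full Hamming cube, and proved optimality within a family of rules that treat the coordinates separately.

When the estimate is confined to an arbitrary set, Carmel and Krauthgamer (2025) obtain the factor $1+O(\epsilon)$, with constant probability, from $O(\epsilon^{-2}\log m)$ observations for the $L^1$ distance in $R^m$. Carmel, Krauthgamer and Petruschka (2026) need $O(\epsilon^{-2}\log(1/\epsilon))$ observations for the Euclidean distance. For rates of convergence of the vote under smoothness and margin conditions, see Cabannes, Rudi and Bach (2021). To our knowledge, neither equality in (3) was known.

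## 1. Definitions and lemmas

We identify $\mathcal Y$ with $\phi(\mathcal Y)$. Multiplying $\ell$ by a positive constant changes none of our ratios, so a set of unit vectors may be given the cosine loss.

A *$k$-rule* $\delta$ assigns a probability distribution on $\mathcal Y$ to each element of $\mathcal Y^k$. Let $W_0,\dots,W_k$ be independent with distribution $p$ on $\mathcal Y$, and draw $\hat Y$ from $\delta(W_1,\dots,W_k)$. Put

$$t(\delta,p)=E\ell(\hat Y,W_0),\qquad r(p)=\min_{y\in\mathcal Y}E\ell(y,W_0).$$

With $\mu(p)=EW_0$ and $\sigma^2(p)=E\|W_0-\mu(p)\|^2$, we have

$$E\|y-W_0\|^2=\sigma^2(p)+\|y-\mu(p)\|^2. \tag{5}$$

If $\eta(x)$ is the conditional distribution of $Y$ given $X=x$, then $R^*=Er(\eta(X))$.

Both the upper and the lower bounds will lead to the function

$$\psi_k(\rho)=\frac{\rho(1+\rho)}{1+(k-1)\rho^2},\qquad 0\le\rho\le1.$$

Its derivative has the sign of $(1+\rho)^2-k\rho^2$. Hence its maximum is attained at $\rho_k=1$ for $k\le4$, and at $\rho_k=1/(\sqrt k-1)$ for $k\ge4$. In both cases $\psi_k(\rho_k)=\gamma_k$. Taking $\rho=s/D$ gives

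$$s^2+sD\le\gamma_k\{D^2+(k-1)s^2\},\qquad 0\le s\le D. \tag{6}$$

**LEMMA 1.** (a) *If a $k$-rule $\delta$ is applied to the labels of the $k$ nearest neighbors of $X$, then $L_n\to Et(\delta,\eta(X))$ for every distribution of $(X,Y)$.*

(b) *Let $p_1,\dots,p_M$ be distributions on $\mathcal Y$ with $r(p_c)>0$. If $\sum_ct(\delta,p_c)\ge C\sum_cr(p_c)$ for every $k$-rule $\delta$, then $c_k(\ell)\ge C$.*

PROOF. Let $G_X$ be the set of indices of the neighbors. For every bounded Borel function $f$ and every distribution of $X$,

$$E\sum_{i\in G_X}|f(X_i)-f(X)|\to0$$

(Stone, 1977; Devroye, 1981, proof of Lemma 4 and Section 3). Given $X,X_1,\dots,X_n$, the labels of the neighbors are independent with distributions $\eta(X_i)$. Their joint law differs in total variation from the $k$-fold product of $\eta(X)$ by at most $\sum_{i\in G_X}\sum_y|\eta_y(X_i)-\eta_y(X)|$. Since $\ell$ is bounded, (a) follows.

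For (b), let $Y$ have distribution $p$ and be independent of $X$, whose distribution is fixed. We may suppose that $n\ge k$ and that exactly $k$ distinct indices are read. In the order of reading, the labels are independent with distribution $p$, and are independent of $Y,X,X_1,\dots,X_n$ and the randomization. Thus $L_n=t(\delta_n,p)$ for a $k$-rule $\delta_n$ that does not depend on $p$. For each $n$ some $c$ satisfies $t(\delta_n,p_c)\ge Cr(p_c)$, and one value of $c$ occurs infinitely often. ∎

The next lemma is a vector form of a bound of Chatterjee and Diaconis (2018) for importance sampling, with the same proof.

**LEMMA 2.** *Let $\xi_1,\dots,\xi_M$ be independent with law $\Pi$, and let the probability measure $Q$ have density $\Lambda$ with respect to $\Pi$. For any $R^m$-valued $f\in L^2(Q)$ and any $T>0$,*

$$E\Big\|\frac1M\sum_c\Lambda(\xi_c)f(\xi_c)-\int f\,dQ\Big\|\le\Big(\int\|f\|^2dQ\Big)^{1/2}\Big\{\sqrt{T/M}+2\sqrt{Q(\Lambda>T)}\Big\}.$$

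PROOF. Split $f$ according to whether $\Lambda\le T$. The average formed from the first part has variance at most $(T/M)\int\|f\|^2dQ$. The second part contributes at most $2\int_{\Lambda>T}\|f\|\,dQ$. Apply the Cauchy–Schwarz inequality to both. ∎

We now introduce a random code in the manner of Shannon (1959). Let $\xi$ be either a standard normal variable (the *normal case*) or a symmetric random sign (the *sign case*). In these two cases put, respectively,

$$h(y)=-\tfrac12\log(1-y^2),$$

$$h(y)=\frac{1+y}2\log(1+y)+\frac{1-y}2\log(1-y)=\sum_{j\ge1}\frac{y^{2j}}{2j(2j-1)}.$$

Fix $\tau>0$ and $x\in(0,1)$ such that

$$h(x)\ge\tfrac12\log(1+\tau^2). \tag{7}$$

The code $\mathcal C=(\xi_1,\dots,\xi_M)$ consists of $M=\lceil\exp\{mh(x)+m^{2/3}\}\rceil$ independent vectors of $R^m$, whose coordinates are independent copies of $\xi/\sqrt m$. Set $a_c=\xi_c/\|\xi_c\|$.

Write $\mathcal N(z,s)$ for the normal law on $R^m$ with mean $z$ and covariance $s/m$ times the identity. Let $J$ be uniform on $\{1,\dots,M\}$ and independent of $\mathcal C$. Given $J$ and $\mathcal C$, let $V$ have law $\mathcal N(\tau\xi_J,1)$. Finally, let

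$$g=g(V)=E(\xi_J\mid V)$$

be the posterior mean for an observer who does not know the code. Note that $E\|g\|^2\le1$.

**LEMMA 3.** *In both cases, for $m\ge2$, every unit vector $e$ and $0\le y<1$,*

$$P(\langle a_1,e\rangle\ge y)\le\exp\{-(m-1)h(y)\}.$$

PROOF. In the normal case $\langle a_1,e\rangle$ has density proportional to $(1-z^2)^{(m-3)/2}$. In the integral over $[y,1]$ substitute $z^2=y^2+(1-y^2)w^2$. Then $1-z^2=(1-y^2)(1-w^2)$, and $dz\le(1-y^2)\,dw$ because $w\le z$. This gives the bound $(1-y^2)^{(m-1)/2}$.

In the sign case, the concavity of $u\mapsto\log\cosh\sqrt u$ gives $E\exp(sm\langle a_1,e\rangle)\le(\cosh s)^m$. Use Markov's inequality and $\sup_{s\ge0}(sy-\log\cosh s)=h(y)$. ∎

The code is large enough that knowing it does not help to estimate $\xi_J$. This is an instance of soft covering (Wyner, 1975; see also Merhav, Guo and Shamai, 2010). It is also small enough that none of its members is well aligned with the posterior mean.

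**LEMMA 4.** *In both cases, as $m\to\infty$,*

$$E\|E(\xi_J\mid V,\mathcal C)-g\|\to0, \tag{8}$$

$$\|g\|\le x+o_P(1),\qquad \max_c\langle a_c,g\rangle\le x^2+o_P(1). \tag{9}$$

PROOF. Let $\Lambda_v$ be the density of the conditional law of $\xi_J$ given $V=v$ with respect to its unconditional law. Then $\log\Lambda_V(\xi_J)$ is a sum of $m$ independent identically distributed terms of finite variance. Their mean $I$ is the mutual information between $\xi$ and $\tau\xi$ plus independent standard normal noise. The normal law has the largest entropy for a given variance, so $I\le\frac12\log(1+\tau^2)\le h(x)$.

Put $T=\exp\{mh(x)+m^{2/3}/2\}$. Then $T/M\to0$, and $P(\Lambda_V(\xi_J)>T)\to0$ by Chebyshev's inequality. By Bayes' formula, the left side of (8) equals

$$\int E\Big\|\frac1M\sum_c\Lambda_v(\xi_c)\{\xi_c-g(v)\}\Big\|\,P(V\in dv),$$

where the inner expectation is under the unconditional law of $\mathcal C$. Apply Lemma 2 for each $v$, and then the Cauchy–Schwarz inequality. Since $E\|\xi_J-g\|^2\le1$, the result is at most $\sqrt{T/M}+2P(\Lambda_V(\xi_J)>T)^{1/2}$. This proves (8).

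The coordinates of $\sqrt m\,g$ are independent copies of a variable $g_1$ whose law does not depend on $m$. Let $\nu=Eg_1^2$. By the law of large numbers, $\|g\|^2\to\nu$, $\langle\xi_J,g\rangle\to\nu$ and $\|\xi_J\|\to1$ in probability.

In the normal case $\nu=\tau^2/(1+\tau^2)$, so $h(\sqrt\nu)=I$. In the sign case $I=Eh(g_1)\ge h(\sqrt\nu)$, because $u\mapsto h(\sqrt u)$ is convex. Hence $\nu\le x^2$ in both cases. This settles $\|g\|$ and the term $c=J$ in (9).

The other $a_c$'s are independent of $V$. By Lemma 3, for $x<y<1$ the probability that one of them has $\langle a_c,g\rangle>y\|g\|$ is at most $Me^{-(m-1)h(y)}$, which tends to 0. ∎

## 2. Main results

We first treat arbitrary $k$-label estimates.

**THEOREM 1.** *Let $k\ge1$ and $C_k=1+\min(1,\gamma_k)$.*

(a) *For every $C<C_k$ there is a finite set of unit vectors whose cosine loss satisfies $c_k(\ell)\ge C$.*

(b) *For every negative definite loss on a finite set there is a $k$-rule which, applied to the labels of the $k$ nearest neighbors, gives $\lim L_n\le C_kR^*$ for every distribution of $(X,Y)$.*

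PROOF OF (a). Fix $0<\rho<1$, and take the code $\mathcal C$ of the normal case with

$$\tau^2=\frac{k\rho^2}{1-\rho^2},\qquad x^2=\frac{\tau^2}{1+\tau^2}=\frac{k\rho^2}{1+(k-1)\rho^2}.$$

Then (7) is an equality. All limits in this proof are as $m\to\infty$.

We would like each label to be a noisy copy $Z$ of $\xi_J$, with conditional law $\mathcal N(\rho\xi_J,1-\rho^2)$. However, every possible label is also a possible estimate, and one of them would point in the direction of $g$. We therefore simulate the noise with a second sparse code.

*The construction.* Let $\zeta_1,\dots,\zeta_N$ be independent $\mathcal N(0,1)$ vectors, independent of $\mathcal C$ and $J$, where $N=\lceil\exp\{mh(\rho)+m^{2/3}\}\rceil$. Put $b_i=\zeta_i/\|\zeta_i\|$ and

$$\mathcal Y=\{a_1,\dots,a_M,b_1,\dots,b_N\}.$$

These points are almost surely distinct. Let $K(z,\cdot)$ be the density of $\mathcal N(\rho z,1-\rho^2)$ with respect to $\mathcal N(0,1)$. Define distributions $p_1,\dots,p_M$, supported on the $b_i$'s, by

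$$p_c(b_i)=\frac{K(\xi_c,\zeta_i)}{NS_c},\qquad S_c=\frac1N\sum_iK(\xi_c,\zeta_i).$$

None is degenerate, so $r(p_c)>0$.

Given the two codes, let $\delta$ be a deterministic $k$-rule that minimizes $\sum_ct(\delta,p_c)$. It is also a minimizer among randomized rules. Given the codes and $J$, draw $b_{i_1},\dots,b_{i_k}$ independently from $p_J$, and let $\hat Y$ be the output of $\delta$. Write $P$ for the joint law of the codes, $J$ and $i_1,\dots,i_k$.

*The mean of $p_J$.* With $Z$ as above, $\log K(\xi_J,Z)$ is a sum of $m$ independent identically distributed terms with mean $h(\rho)$ and finite variance. For $T=\exp\{mh(\rho)+m^{2/3}/2\}$ we thus have

$$T/N\to0,\qquad P(K(\xi_J,Z)>T)\to0. \tag{10}$$

Apply Lemma 2 to the $\zeta_i$'s, conditionally on $\xi_J$, first with $f=1$ and then with $f(z)=z/\|z\|$. We obtain

$$E|S_J-1|\to0,\qquad E\big\|S_J\,\mu(p_J)-E(Z/\|Z\|\mid\xi_J)\big\|\to0.$$

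Now $\|\mu(p_J)\|\le1$ and $E(Z\mid\xi_J)=\rho\xi_J$, while $\|Z\|$ and $\|\xi_J\|$ tend to 1 in mean. Therefore $E\|\mu(p_J)-\rho a_J\|\to0$. The risk of a point $y$ under $p_J$ is $1-\langle y,\mu(p_J)\rangle$, so

$$Er(p_J)\le1-\rho+o(1),\qquad Et(\delta,p_J)=1-\rho E\langle\hat Y,a_J\rangle+o(1). \tag{11}$$

*A change of measure.* Define a second law $P'$ as follows. Generate $\mathcal C$ and $J$ as before, and choose distinct indices $i_1,\dots,i_k$ uniformly. Given these, let the $\zeta_i$'s be independent, with law $\mathcal N(\rho\xi_J,1-\rho^2)$ at the chosen indices and $\mathcal N(0,1)$ elsewhere. On the set where $i_1,\dots,i_k$ are distinct, $P$ has density

$$H=\frac{N(N-1)\cdots(N-k+1)}{(NS_J)^k}$$

with respect to $P'$.

Under $P'$, the $k$ chosen terms of $S_J$ contribute $o_P(1)$ by (10), and the remaining terms contribute $1+o_P(1)$ by Lemma 2. Thus $H\to1$ in $P'$-probability. The total variation distance between $P$ and $P'$ equals $E'(1-H)_+$, and so it tends to 0. Consequently

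$$E\langle\hat Y,a_J\rangle=E'\langle\hat Y,a_J\rangle+o(1)=E'\langle\hat Y,\xi_J\rangle+o(1). \tag{12}$$

*The best available estimate.* Under $P'$ put

$$V=\frac{\zeta_{i_1}+\cdots+\zeta_{i_k}}{\sqrt{k(1-\rho^2)}}.$$

Then $(\mathcal C,J,V)$ is distributed as in Lemma 4, and $g=\tau V/(1+\tau^2)$. Given both codes and $i_1,\dots,i_k$, the probability that $J=c$ is proportional to $\prod_{l\le k}K(\xi_c,\zeta_{i_l})$. By the sufficiency of the sum in a normal sample, this conditional law depends only on $V$ and $\mathcal C$. Hence (8) gives

$$E'\langle\hat Y,\xi_J\rangle\le E'\max_{y\in\mathcal Y}\langle y,g\rangle+o(1). \tag{13}$$

There are three kinds of points in $\mathcal Y$. For the $a_c$'s, the maximum is at most $x^2+o_P(1)$ by (9). The unchosen $b_i$'s are uniform on the sphere and independent of $V$. By Lemma 3 and the choice of $N$, their maximum is at most $\rho\|g\|+o_P(1)\le\rho+o_P(1)$. For each chosen index, the law of large numbers gives

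$$\langle b_{i_l},g\rangle\to\frac{\tau}{1+\tau^2}\cdot\frac{1+(k-1)\rho^2}{\sqrt{k(1-\rho^2)}}=\rho\quad\text{in probability}.$$

The maximum in (13) is bounded by $\|g\|$, which is uniformly integrable. Its expectation is therefore at most $\max(x^2,\rho)+o(1)$. From (11)–(13),

$$\liminf_{m\to\infty}\frac{Et(\delta,p_J)}{Er(p_J)}\ge\frac{1-\rho\max(x^2,\rho)}{1-\rho}=1+\min\{\psi_k(\rho),\rho\}. \tag{14}$$

If $C$ is less than the right side of (14), then for large $m$ some realization of the codes satisfies $\sum_ct(\delta,p_c)\ge C\sum_cr(p_c)$. By the choice of $\delta$ and Lemma 1(b), that realization has $c_k(\ell)\ge C$.

For $k\ge5$ take $\rho=\rho_k$, for which $\psi_k(\rho_k)=\rho_k/2=\gamma_k$. For $k\le4$ let $\rho\uparrow1$; the right side of (14) then tends to $1+\min(2/k,1)$. This proves (a).

PROOF OF (b). For $k=1$, the rule $\hat Y=W_1$ has risk $2\sigma^2(p)\le2r(p)$, and Lemma 1(a) applies. Let $k\ge2$.

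Suppose first that $p$ is random, with a finitely supported prior, and that given $p$ the labels $W=(W_1,\dots,W_k)$ are independent with distribution $p$. Let $\bar W$ be their average, let $\mu=\mu(p)$, and let $a=a(p)$ be a point of $\mathcal Y$ that attains $r(p)$. Put

$$e=\bar W-\mu,\qquad u=\mu-E(\mu\mid W),\qquad s^2=E\|e\|^2,\qquad D^2=E\|a-\bar W\|^2.$$

In $L^2$, the vector $e$ is orthogonal to every function of $p$, and $u$ is orthogonal to every function of $W$. The first fact gives $D^2=E\|a-\mu\|^2+s^2$. Also $E\sigma^2(p)=ks^2$, so by (5),

$$Er(p)=D^2+(k-1)s^2,\qquad s\le D. \tag{15}$$

The second fact, with $e=\bar W-E(\mu\mid W)-u$, gives $E\langle u,e\rangle=-E\|u\|^2$. Hence

$$E\|2u+e\|^2=s^2. \tag{16}$$

Let $\delta$ draw $\hat Y$ from the conditional law of $a$ given $W$. As in the analysis of posterior sampling by Russo and Van Roy (2014), we use the fact that $\hat Y$ and $a$ have the same distribution. Moreover $E\langle\hat Y,\mu\rangle=E\langle a,E(\mu\mid W)\rangle$. Therefore

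$$
\begin{aligned}
E\{t(\delta,p)-r(p)\}&=2E\langle a-\hat Y,\mu\rangle=2E\langle a,u\rangle=2E\langle a-\bar W,u\rangle\\
&=E\langle a-\bar W,2u+e\rangle-E\langle a-\bar W,e\rangle\\
&\le Ds+s^2\le\gamma_kEr(p).
\end{aligned}
$$

In the last line we used (16), the identity $E\langle a-\bar W,e\rangle=-s^2$, and then (6) and (15).

This holds for every prior on any finite family $F$ of distributions. By von Neumann's minimax theorem, some $k$-rule satisfies $t(\delta,p)\le(1+\gamma_k)r(p)$ for all $p\in F$. The $k$-rules form a compact set, and each of these conditions is closed. So one $k$-rule satisfies them for all $p$. Lemma 1(a) completes the proof. ∎

**REMARK 1.** The rule in (b) depends on $\ell$ and $k$ only. It is in general randomized, and we have no formula for it. The lower bound holds for any prescribed distribution of $X$, even one known to the statistician. The number of classes in the construction is exponential in $m$, and we have not tried to minimize it.

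**THEOREM 2.** *For every $k\ge2$, the supremum of $v_k(\ell)$ over all negative definite losses on finite sets is $1+2\gamma_k$.*

PROOF. Fix $p$, and use the notation of the preceding proof with the prior concentrated at $p$. The vote $\delta$ selects a point $\hat Y$ of $\mathcal Y$ nearest to $\bar W$. Thus $\|\hat Y-\mu\|\le\|a-\bar W\|+\|e\|$. By Minkowski's inequality, (5), (6) and (15),

$$t(\delta,p)-r(p)\le(D+s)^2-(D^2-s^2)=2(s^2+sD)\le2\gamma_kr(p).$$

Lemma 1(a) gives $v_k(\ell)\le1+2\gamma_k$.

For the converse, put $b=1/\rho_k$, so that $1\le b^2\le k-1$, and let $0<w<b$. Take orthogonal vectors $e_0,\dots,e_N$, each of squared length $k$. For every $k$-element subset $S$ of $\{1,\dots,N\}$, let $\bar e_S=k^{-1}\sum_{i\in S}e_i$, a unit vector. Let $\mathcal Y$ consist of

$$e_1,\dots,e_N,\qquad y_0=\{(b^2-1)/k\}^{1/2}e_0,\qquad\text{and all the points }(1+w)\bar e_S.$$

Let $Y$ be independent of $X$, with the uniform distribution $p$ on $e_1,\dots,e_N$.

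With probability tending to 1 as $N\to\infty$, the $k$ labels are distinct, and then $\bar W=\bar e_S$ for some $S$. Its squared distance is $w^2$ from $(1+w)\bar e_S$, is $b^2$ from $y_0$, and is at least $k-1$ from every $e_i$. So the vote selects a point of length $1+w$.

Since $\|\mu(p)\|^2=k/N\to0$, we get $\liminf_N t(\delta,p)\ge k+(1+w)^2$. On the other hand, $y_0$ has risk $k+b^2-1$. Letting $w\uparrow b$, we conclude that

$$\sup_\ell v_k(\ell)\ge\frac{k+(1+b)^2}{k+b^2-1}=1+2\psi_k(1/b)=1+2\gamma_k.\qquad∎$$

**REMARK 2.** Theorem 1(b) applies to the loss just constructed. Thus there are individual losses for which $v_k(\ell)-1$ exceeds $c_k(\ell)-1$ by any prescribed factor less than 2.

## 3. Examples

**A fixed loss.** The set $\mathcal Y$ in Theorem 1(a) depends on $k$. For a direct comparison with (1), we now keep it fixed.

**THEOREM 3.** *Every negative definite loss on a finite set with at least two elements satisfies*

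$$\alpha\le\liminf_{k\to\infty}\sqrt k\,\{c_k(\ell)-1\}\le\limsup_{k\to\infty}\sqrt k\,\{c_k(\ell)-1\}\le\tfrac12.$$

*For two classes the limit is $\alpha$. For every $\epsilon>0$ there is a cosine loss on a finite set for which the lower limit exceeds $\frac12-\epsilon$.*

PROOF. The last inequality in the display follows from Theorem 1(b).

For the first, choose $y\ne z$ with $\ell(y,z)$ minimal. Consider the two distributions on $\{y,z\}$ with weights $(q,1-q)$ and $(1-q,q)$, where $0<q<\frac12$. Any output other than $y$ or $z$ can be replaced by $y$ without increasing either risk. By the Neyman–Pearson lemma, the majority vote then minimizes the sum of the two risks. The supremum over $q$ of the resulting risk ratio is $1+T_k$ (Devroye, 1981, Theorem 1 and Remark 1). Lemma 1(b) gives $c_k(\ell)\ge1+T_k$. For two classes the $k$-nearest neighbor estimate attains this value. Now use (1).

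It remains to construct the example. We show, in both the normal and the sign case, that whenever (7) holds and $\epsilon>0$, there is a cosine loss with

$$\liminf_{k\to\infty}\sqrt k\,\{c_k(\ell)-1\}>\tau(1-x^2)-\epsilon. \tag{17}$$

The normal case with $\tau=1$ and $x^2=\frac12$ then proves the theorem.

Let $m$ be a power of 2. Let $b_1,\dots,b_m$ be an orthonormal basis of $R^m$ with all coordinates equal to $\pm m^{-1/2}$, obtained from a Hadamard matrix. Fix a realization of the code $\mathcal C$, and put

$$\mathcal Y=\{a_1,\dots,a_M\}\cup\{\pm b_1,\dots,\pm b_m\}.$$

Let $p_0$ be uniform on the $2m$ points $\pm b_j$. For large $k$, the formula

$$p_c(y)=p_0(y)\{1+m\tau\langle\xi_c,y\rangle/\sqrt k\},\qquad 1\le c\le M,$$

defines nondegenerate distributions with $\mu(p_c)=\tau\xi_c/\sqrt k$. In particular,

$$0<r(p_c)\le1-\tau\|\xi_c\|/\sqrt k\le1.$$

Let $\Lambda_{c,k}=\prod_{i\le k}p_c(W_i)/p_0(W_i)$, and let $E_0$ refer to sampling from $p_0$. Every $k$-rule satisfies

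$$\frac1M\sum_c\{t(\delta,p_c)-r(p_c)\}\ge\frac\tau{\sqrt k}\Big(\frac1M\sum_c\|\xi_c\|-\Gamma_k\Big), \tag{18}$$

where

$$\Gamma_k=E_0\max_{y\in\mathcal Y}\frac1M\sum_c\Lambda_{c,k}\langle y,\xi_c\rangle.$$

Under $p_0$, the vector $k^{-1/2}\sum W_i$ converges in law to an $\mathcal N(0,1)$ vector $G$. Expanding the logarithms shows that the $\Lambda_{c,k}$ converge jointly in law to

$$\exp\{m\tau\langle\xi_c,G\rangle-m\tau^2\|\xi_c\|^2/2\}.$$

These are the likelihood ratios of $\mathcal N(\tau\xi_c,1)$ with respect to $\mathcal N(0,1)$. Also $E_0\Lambda_{c,k}^2=(1+m\tau^2\|\xi_c\|^2/k)^k$ is bounded in $k$. Hence

$$\Gamma_k\to\Gamma(\mathcal C)=E\Big\{\max_{y\in\mathcal Y}\langle y,E(\xi_J\mid V,\mathcal C)\rangle\Bigm|\mathcal C\Big\}.$$

By (18), the bound $r(p_c)\le1$ and Lemma 1(b), the left side of (17) is at least

$$\tau\Big\{\frac1M\sum_c\|\xi_c\|-\Gamma(\mathcal C)\Big\}. \tag{19}$$

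We now average over $\mathcal C$ and let $m\to\infty$. The coordinates of $g$ are independent and centered, with fourth moments $O(m^{-2})$. Thus $E\langle b_j,g\rangle^4=O(m^{-2})$ uniformly in $j$, and $\max_j|\langle b_j,g\rangle|\to0$ in probability. Lemma 4 and the uniform integrability of $\|g\|$ give $E\Gamma(\mathcal C)\le x^2+o(1)$. Since $E\|\xi_1\|\to1$, the expectation of (19) is at least $\tau(1-x^2)-o(1)$. So (17) holds for some $m$ and some realization of $\mathcal C$. ∎

**The Hamming loss.** Let $\mathcal Y$ be a set of binary patterns of a common length, and let $\ell$ count the coordinates in which two patterns differ. If all patterns are allowed and $k$ is odd, the vote acts on each coordinate separately, and $v_k(\ell)=1+T_k$. Requiring the estimate to belong to a given set of patterns changes both what is possible and what the vote achieves.

**THEOREM 4.** (a) *There is a fixed finite set of binary patterns whose Hamming loss satisfies*

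$$\liminf_{k\to\infty}\sqrt k\,\{c_k(\ell)-1\}>0.44.$$

(b) *With the supremum taken over the Hamming losses of all finite sets of binary patterns,*

$$\lim_{k\to\infty}\sqrt k\,\{\sup_\ell v_k(\ell)-1\}=\sqrt{2/\pi}.$$

PROOF. In the sign case of (17), every point of $\mathcal Y$ has coordinates $\pm m^{-1/2}$, and the cosine loss is $2/m$ times the Hamming distance. Take $x=0.65$ and $\tau=0.762$. Then $h(x)=0.2294\ldots$ and $\frac12\log(1+\tau^2)=0.2289\ldots$, so (7) holds. Since $\tau(1-x^2)=0.440055$, (a) follows.

For the lower bound in (b), let $A_k$ be the expected absolute value of a sum of $k$ independent random signs. Let $k\ge3$, and let $w$ be a dyadic rational with $0<w<(A_k-1)/(2k)$. For large $N$, use one coordinate for each $\omega\in\{-1,1\}^N$, together with $w2^N$ extra coordinates, and divide all distances by $2^N$.

The set $\mathcal Y$ has two kinds of patterns. For $1\le i\le N$, the pattern $e_i$ equals $\omega_i$ at $\omega$, and $+1$ on the extra coordinates. For each $k$-element set $S$ of indices, the pattern $f_S$ equals the sign of $\sum_{i\in S}\omega_i$ at $\omega$, with $\operatorname{sign}0=1$, and $-1$ on the extra coordinates. Let $Y$ be independent of $X$ and uniform on the $e_i$'s.

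Suppose that the $k$ labels are distinct, with index set $S$. Their average distance from $f_S$ is $\frac12-A_k/(2k)+w$. Their average distance from any $e_j$ is at least $\frac12-1/(2k)$, which is larger. So the vote selects some $f_{S'}$. Every such pattern has risk at least $(1-k/N)(\frac12+w)$, whereas $R^*\le\frac12$. Letting $N\to\infty$ and then increasing $w$, we obtain

$$\sup_\ell v_k(\ell)-1\ge\frac{A_k-1}k\sim\sqrt{\frac2{\pi k}}.$$

For the upper bound, put $\theta=\sqrt{2/\pi}$ and $\kappa=1+\theta/\sqrt k$. Fix $\mathcal Y$, a distribution $p$, and a pattern $a$ that attains $r(p)$. Let $q_j$ be the probability that a label differs from $a$ in coordinate $j$, and let $\hat q_j$ be the corresponding fraction of the $k$ labels. Then $r(p)=\sum_jq_j$.

If the vote differs from $a$ on the set of coordinates $B$, its excess risk is $\sum_B(1-2q_j)$, and $\sum_B(2\hat q_j-1)\ge0$. Adding $\kappa$ times the second sum to the first, and keeping only positive terms, gives

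$$\sqrt k\,\{t(\delta,p)-r(p)\}\le\sum_jF_k(q_j),\qquad F_k(q)=E\{\kappa U+\theta(2q-1)\}_+.$$

Here $U=2\sqrt k(\hat q-q)$, and $k\hat q$ is binomial $(k,q)$. By Lemma 1(a), it suffices to show that $F_k(q)\le\{\theta+o(1)\}q$ uniformly on $[0,1]$.

For $q\le\frac14$,

$$F_k(q)\le(2/\theta)^3\kappa^4EU^4\le(2/\theta)^3\kappa^4(48q^2+16q/k).$$

So there is $q_0>0$ such that $F_k(q)\le\theta q$ for $q\le q_0$ and all large $k$.

Next let $Z,Z'$ be independent standard normal variables, and put $z=2q-1$. Along any sequence $q_k\to q$, the variable $U$ converges in law to $\sqrt{1-z^2}\,Z$ and has bounded second moments. Therefore $F_k$ converges uniformly on $[0,1]$ to the continuous function

$$F(q)=E\{\sqrt{1-z^2}\,Z+\theta z\}_+=\tfrac12\theta z+\tfrac12E\big|\sqrt{1-z^2}\,Z+z\theta\operatorname{sign}Z'\big|.$$

Since $\theta\operatorname{sign}Z'=E(Z'\mid\operatorname{sign}Z')$, Jensen's inequality bounds the last expectation by $E|\sqrt{1-z^2}\,Z+zZ'|=\theta$. Thus $F(q)\le\theta q$. This gives the required bound on $[q_0,1]$ and completes the proof. ∎

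**REMARK 3.** Since $\sqrt{2/\pi}>\frac12$, Theorems 1 and 4 show that for every large $k$ there is a Hamming loss for which another use of the same $k$ neighbors has a strictly smaller worst-case risk ratio than the vote. The suboptimality of voting therefore occurs even for losses that are metrics.

## REFERENCES

CABANNES, V., RUDI, A. and BACH, F. (2021). Fast rates in structured prediction. arXiv:2102.00760.

CARMEL, A. and KRAUTHGAMER, R. (2025). Stable coresets: unleashing the power of uniform sampling. arXiv:2509.22189.

CARMEL, A., KRAUTHGAMER, R. and PETRUSCHKA, N. (2026). Optimal stable coresets for geometric median via uniform sampling. arXiv:2606.30348.

CHATTERJEE, S. and DIACONIS, P. (2018). The sample size required in importance sampling. *Ann. Appl. Probab.* **28** 1099–1135.

COVER, T. M. (1968). Estimation by the nearest neighbor rule. *IEEE Trans. Inform. Theory* **14** 50–55.

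COVER, T. M. and HART, P. E. (1967). Nearest neighbor pattern classification. *IEEE Trans. Inform. Theory* **13** 21–27.

DEVROYE, L. (1981). On the asymptotic probability of error in nonparametric discrimination. *Ann. Statist.* **9** 1320–1327.

GNEITING, T. (2012). On the Cover–Hart inequality: what's a sample of size one worth? arXiv:1206.3381.

GYÖRFI, L. and GYÖRFI, Z. (1978). An upper bound on the asymptotic error probability of the $k$-nearest neighbor rule for multiple classes. *IEEE Trans. Inform. Theory* **24** 512–514.

MEIR, R., SANDOMIRSKIY, F. and TENNENHOLTZ, M. (2021). Representative committees of peers. *J. Artificial Intelligence Res.* **71** 401–429.

MERHAV, N., GUO, D. and SHAMAI, S. (2010). Statistical physics of signal estimation in Gaussian noise: theory and examples of phase transitions. *IEEE Trans. Inform. Theory* **56** 1400–1416.

RUSSO, D. and VAN ROY, B. (2014). Learning to optimize via posterior sampling. *Math. Oper. Res.* **39** 1221–1243.

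SCHOENBERG, I. J. (1938). Metric spaces and positive definite functions. *Trans. Amer. Math. Soc.* **44** 522–536.

SHANNON, C. E. (1959). Probability of error for optimal codes in a Gaussian channel. *Bell System Tech. J.* **38** 611–656.

STONE, C. J. (1977). Consistent nonparametric regression. *Ann. Statist.* **5** 595–645.

WYNER, A. D. (1975). The common information of two dependent random variables. *IEEE Trans. Inform. Theory* **21** 163–179.
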